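\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimax Inference for Non-Probability Samples with Smooth Participation and Auxiliary Errors of Unknown Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selection bias in a non-probability sample is usually corrected with auxiliary variables from a reference sample, and these may be rounded, out of date or otherwise wrong. We determine how accurately a population mean can be estimated when only the size of the errors is known. We assume independent units, a linked Bernoulli reference sample or census, ignorable selection, and non-differential errors confined to the reference sample. The $d$ auxiliary variables have a density bounded above and below on a cube, the outcome is bounded with a Lipschitz regression, and the participation probabilities are of a common order with H\"older smoothness $\alpha$. No parametric model or completeness condition is used. Errors of size at most $\sigma$ leave an irreducible worst-case bias of exact order $\sigma^{\alpha+1}$. For $\alpha>d/2$, the minimax error is of order
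\[
n_A^{-1/2}+n_B^{-1/2}+\sigma(1+n_{AB})^{-1/2}+\sigma^{\alpha+1},
\]
where $n_A$, $n_B$ and $n_{AB}$ are the sizes of the two samples and their overlap. This is a special case of a formula for every bound on the error size in the increasing convex order. The rate is attained by a sequence of convex calibration problems. When the last two terms are negligible, the estimator is asymptotically equivalent to an oracle doubly robust estimator computed from error-free data.
\end{abstract}

\section{Introduction}

Statistical agencies increasingly rely on data whose participants were not chosen by a sample design. The usual remedy for the resulting selection bias is to reweight the data using auxiliary variables that are also recorded on a reference probability sample or a population frame; see Chen, Li and Wu (2020) and Wu (2022). This presumes that the two sources record the same variables.

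Ang, Clark, Loong and Holmberg (2026) drew attention to the case where they do not. In their setting the non-probability sample records the true auxiliary vector $x$, the reference sample records an error-prone version $x^*$, and the two can be linked. They combine a parametric participation model with kernel regression on the overlap, building on Morikawa, Kim and Kano (2017). Some bias remained in their experiments when the errors were large, which they suggest may be due to the size of the overlap or the bandwidth.

In this paper we ask how much of the bias can be removed by any method, when neither participation nor the error follows a parametric model. Two examples show why the form of the error should be left open:
\begin{itemize}
\item Coarsened benchmarks. Turnover may be banded or heaped at round numbers, with a coarseness that varies across the population. Some information about $x$ is then lost for good.
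\item Partly updated frames. Some records are current, most have drifted a little, and a few are badly wrong. The error need not be centred, have a density, or depend smoothly on $x$.
\end{itemize}

There is a substantial related literature on nonignorable nonresponse, where $x^*$ would be called a shadow variable. Kott and Chang (2010) and Lee, Morikawa and Kim (2026) use parametric or semiparametric participation models. D'Haultf{\oe}uille (2010) and Miao et al.\ (2024) obtain nonparametric identification from completeness, a condition that cannot in general be tested (Canay, Santos and Shaikh 2013). Li, Miao and Tchetgen Tchetgen (2023) require instead a solution of an integral equation, which here reads $E\{g(x^*)\mid x\}=E(y\mid x)$; see also Bennett et al.\ (2023). Both conditions fail when $x^*$ is a rounded value and $y=x$. Without completeness, Chen, Simchi-Levi and Xiong (2026) derive linear programming bounds for discrete outcomes. For instrumental regression, Freyberger (2017) studies identified sets of small diameter, and van der Laan, Kallus and Bibaut (2025) study identification in the limit of many instruments.

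A second line of work expands the bias in the size of the error (Chesher 1991). Evdokimov and Zeleneev (2024) use an instrument to identify a regression function up to a third or fourth order remainder, assuming an error density that is smooth in the true value. To our knowledge, neither line of work gives the attainable accuracy for errors of arbitrary form.

This paper makes three contributions, all under the assumptions of Section \ref{sec:setup}. First, for every bound on the distribution of the error size, we find the largest difference between the means of two populations that produce the same data, up to constants. For errors bounded by $\sigma$ and participation of smoothness $\alpha$, it is $\sigma^{\alpha+1}$. By comparison, ignoring the error can cost $\sigma$, and using $x^*$ in both samples can cost $\sigma^2$, however large $\alpha$ is. Second, for $\alpha>d/2$ we find the minimax estimation error, up to constants, for every such bound and all sizes of the samples and their overlap. Third, we construct an estimator attaining this rate. When the measurement error terms are negligible, it matches an oracle that is given the true auxiliary values, participation probabilities and outcome regression.

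Section \ref{sec:setup} gives the setup and Section \ref{sec:method} the estimator. Section \ref{sec:theory} states the main results, which Section \ref{sec:examples} specialises to moment bounds. Section \ref{sec:B} considers error in the non-probability sample, and Section \ref{sec:end} concludes. Proofs not given in the text are in the Supplementary Material that follows it.

\section{Basic Setup}\label{sec:setup}

The population consists of $N$ independent copies of $(x,x^*,y,\delta)$. Here $x$ and $x^*$ lie in $\cX=[0,1]^d$, and $\delta$ indicates membership of the non-probability sample $B$. The target is $\mu=E(y)$. Write $|\cdot|$ for the maximum norm and $e=|x^*-x|$ for the size of the error. Error-free auxiliary variables are coordinates in which $x^*$ and $x$ agree.

Each unit enters the reference sample $A$ with known probability $a\in(0,1]$, independently of everything else, and $I$ indicates its inclusion. A frame or census has $a=1$. We observe $(x,y)$ on $B$ and $x^*$ on $A$, and the samples are linked. The data for one unit are thus $(\delta,I,\delta x,\delta y,Ix^*)$.

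For $\alpha>0$, let $\ell$ be the largest integer below $\alpha$. Let $[u]_\alpha$ be the largest $(\alpha-\ell)$-H\"older constant of the partial derivatives of $u$ of order $\ell$. Let $\|u\|_\alpha$ be the maximum of $[u]_\alpha$ and the supremum norms of the derivatives of orders $0,\dots,\ell$. We write $\|\cdot\|_L$ for the case $\alpha=1$, which is the bounded Lipschitz norm. The unit balls are
\[
\cH=\{u:\|u\|_\alpha\le1\},\qquad \cG=\{g:\|g\|_L\le1\}.
\]

Fix $M\ge2$ and a known nominal participation rate $b\in(0,1/2]$. The assumptions are:
\begin{enumerate}
\item[\textbf{A1}] \textit{Ignorability}: $\delta\perp y\mid x$.
\item[\textbf{A2}] \textit{Non-differential error}: $\delta\perp x^*\mid x$.
\item[\textbf{A3}] \textit{Smooth participation}: $P(\delta=1\mid x)=b/w(x)$, where $w\ge1/M$ and $\|w\|_\alpha\le M$.
\item[\textbf{A4}] \textit{Regularity}: $x$ has a density with values in $[1/M,M]$, $|y|\le M$, and $m(x)=E(y\mid x)$ satisfies $\|m\|_L\le M$.
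\end{enumerate}
The density of $x$ need not be smooth. Put $n_A=Na$, $n_B=Nb$ and $n_{AB}=Nab$. These are the expected sizes of $A$, $B$ and $A\cap B$, up to a factor $M$. We assume $n_A,n_B\ge1$, but $n_{AB}$ may be arbitrarily small.

The remaining assumption restricts only the size of the error. Let $\eps$ be any random variable in $[0,1]$, and put $S(t)=E(\eps-t)_+$.
\begin{enumerate}
\item[\textbf{A5}] \textit{Error size}: $E(e-t)_+\le S(t)$ for all $t\ge0$.
\end{enumerate}
Equivalently, every increasing convex function has no larger a mean at $e$ than at $\eps$. Every error mechanism satisfies \textbf{A5} with $\eps$ distributed as $e$. The choice $\eps\equiv\sigma$ says that $e\le\sigma$. Let $\cP(\eps)$ be the set of laws satisfying \textbf{A1} to \textbf{A5}.

The results depend on $\eps$ through two numbers. Let $\tau\in[0,1]$ be the unique solution of $S(\tau)=\tau^{d+1}$, and define
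\begin{align}
\Delta&=E\{\eps(\eps\wedge\tau)^\alpha\}=E(\eps\wedge\tau)^{\alpha+1}+\tau^{\alpha+1+d},\label{eq:Delta}\\
\Gamma&=\min_{t\ge0}\Bigl[\{E(\eps\wedge t)^2/n_{AB}\}^{1/2}+S(t)\Bigr].\label{eq:Gamma}
\end{align}
It will turn out that $\Delta$ is the bias that no amount of data can remove, and $\Gamma$ is the cost of learning about the errors from a limited overlap. Note that $\Delta\le E\eps^{\alpha+1}$.

Throughout, $c$ and $C$ are positive constants depending only on $(\alpha,d,M)$, which may change between appearances. The symbol $\asymp$ means equality up to such constants.

\section{Proposed Method}\label{sec:method}

For a function $f$ of one unit, write $\nu[f]=b^{-1}E(\delta f)$. By \textbf{A1} to \textbf{A3}, $\nu[f]=E\{f/w(x)\}$ whenever $f$ depends only on $(x,y)$ or only on $(x,x^*)$. Hence, for any bounded $g$,
\[
\mu=Eg(x^*)+\nu[w(x)\{y-g(x^*)\}].
\]
Replacing $w$ by an estimate $\hat w$ introduces the bias $\nu[u(x)\{y-g(x^*)\}]$, where $u=\hat w-w$. There may be no $g$ that makes this vanish for all $u$. However, $u$ is smooth, so we only look for a $g$ that makes it small for $u\in\cH$.

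The method takes as inputs two numbers $t,\gamma\ge0$ satisfying
\begin{equation}\label{eq:inputs}
E(e\wedge t)^2\le n_{AB}\gamma^2,\qquad E(e-t)_+\le\gamma .
\end{equation}
For instance, if $Ee^2\le\sigma^2$ one can take $t=1$ and $\gamma=\sigma n_{AB}^{-1/2}$. In the overlap, errors larger than $t$ are shortened to length $t$. That is, we put
\[
\tilde x=x+\min(1,t/e)(x^*-x),\qquad \tilde e=|\tilde x-x|=e\wedge t,
\]
with $\tilde x=x$ when $e=0$. If $t\ge1$ then $\tilde x=x^*$. Define
\[
T(u,g)=\nu[u(x)g(\tilde x)],\qquad L(u,g)=\nu[u(x)y]-T(u,g).
\]

For a group $F$ of population units, the three samples provide the averages
\[
\hat E_F[f]=\sum_{i\in F}\frac{I_if_i}{a|F|},\qquad
\hat\nu_F[f]=\sum_{i\in F}\frac{\delta_if_i}{b|F|},\qquad
\tilde\nu_F[f]=\sum_{i\in F}\frac{I_i\delta_if_i}{ab|F|}.
\]
Unbiased estimators of $T$ and $L$ are then
\begin{align*}
\hat T_F(u,g)&=\hat\nu_F[u(x)g(x)]+\tilde\nu_F[u(x)\{g(\tilde x)-g(x)\}],\\
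\hat L_F(u,g)&=\hat\nu_F[u(x)y]-\hat T_F(u,g).
\end{align*}
The overlap is used only for the difference $g(\tilde x)-g(x)$, which is small when the error is small.

Suppose that $\alpha>d/2$, and set
\begin{gather*}
\rho=n_A^{-1/2}+n_B^{-1/2}+\gamma,\qquad
\eta=\frac1{4d+3}\min\Bigl(1,\frac{2\alpha-d}{\alpha+1}\Bigr),\qquad J=\lceil2/\eta\rceil,\\
\lambda_j=8M\rho^{(1-\eta/2)(j-1)/J},\qquad j=1,\dots,J+1 .
\end{gather*}
Algorithm \ref{alg} defines the estimator. All minima in it are attained, since the criteria are continuous and $\cH$ and $\cG$ are compact in the supremum norm. Any measurable choice of minimiser may be used.

\begin{algorithm}[ht]
\caption{Calibration by successive corrections}\label{alg}
\begin{algorithmic}[1]
\State Split the population at random into two halves, and the first half into groups $F_0,\dots,F_J$, as equally as possible. Write $\hat T_j,\hat L_j,\hat E_j$ for the quantities computed on $F_j$.
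\State Choose $\hat w$ to minimise $\max_{g\in\cG}|\hat T_0(v,g)-\hat E_0[g(x^*)]|$ over $\|v\|_\alpha\le M$.
\State Put $\hat g_0=0$.
\For{$j=1,\dots,J$}
\State Choose $\hat g_j$ to minimise $\max_{u\in\cH}|\hat L_j(u,g)|$ over $\|g-\hat g_{j-1}\|_L\le\lambda_j$.
\EndFor
\State With $\hat g=\hat g_J$, compute for each unit of the second half
\[
\psi_i=\frac{I_i}{a}\hat g(x_i^*)+\frac{\delta_i}{b}\hat w(x_i)\{y_i-\hat g(x_i)\}-\frac{I_i\delta_i}{ab}\hat w(x_i)\{\hat g(\tilde x_i)-\hat g(x_i)\}.
\]
\State Repeat with the halves exchanged, and return $\hat\mu=N^{-1}\sum_{i=1}^N\psi_i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each minimisation is a convex problem whose criterion involves the functions only at the points $x_i$, $x_i^*$ and $\tilde x_i$ of sampled units. The conditional distribution of $x$ given $x^*$ is never estimated. The algorithm does not use $\tau$ or $\Delta$.
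\end{remark}

\begin{remark}
Minimax balancing is used by Hirshberg and Wager (2021) and Bennett et al.\ (2023), and the exchange of halves is cross-fitting (Chernozhukov et al.\ 2018). Making successively smaller corrections on fresh data is in the spirit of the golfing scheme of Gross (2011). Here each correction repairs the overfitting of the previous one.
\end{remark}

\section{Identification, Optimality and Variance Estimation}\label{sec:theory}

A change $u$ in the weights changes the implied population distributions of $x$ and of $\tilde x$. We measure these two changes by
\[
\|u\|_\circ=\max_{g\in\cG}\nu[u(x)g(x)],\qquad \|u\|_*=\max_{g\in\cG}T(u,g).
\]
The first lemma takes the place of completeness. It says that the error cannot hide a smooth change unless that change is of order at most $\Delta$.

\begin{lemma}\label{lem:stable}
Assume \textbf{A1} to \textbf{A5}, with any $\alpha>0$ and $t\ge0$. For all $u\in\cH$,
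\[
\|u\|_\circ\le2\|u\|_*+C\Delta,\qquad \|u\|_\infty\le C(\|u\|_*+\Delta)^{\alpha/(\alpha+1+d)}.
\]
\end{lemma}

The proof is related to inequalities between Wasserstein and total variation distances for smooth densities (Chae and Walker 2020), and to bounds for smooth functions with scattered zeros (Narcowich, Ward and Wendland 2005). The next lemma shows that sampling noise is small relative to $\|u\|_*$, and the one after it that the successive corrections succeed.

\begin{lemma}\label{lem:noise}
Assume \textbf{A1} to \textbf{A5}, (\ref{eq:inputs}), $\alpha>d/2$ and $\rho\le\rho_0$, where $\rho_0\in(0,1)$ is sufficiently small in terms of $(\alpha,d,M)$. For each $j$ there is a random variable $\Xi_j\ge0$ with $E\Xi_j\le C\rho^{1+\eta}$ such that, for all $u\in\cH$ and $g\in\cG$,
\[
|\hat T_j(u,g)-T(u,g)|\le C\rho^\eta(\|u\|_*+\Delta)+\Xi_j .
\]
\end{lemma}

\begin{lemma}\label{lem:iterate}
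Under the conditions of Lemma \ref{lem:noise}, $E\|\hat w-w\|_*\le C\rho^\eta$. Moreover, there is a random variable $Z\ge0$ with $EZ\le C(\Delta+\rho^{1+c})$ such that, for all $u\in\cH$,
\[
|L(u,\hat g)|\le2M\rho^{1-\eta/2}\|u\|_*+Z .
\]
\end{lemma}

We can now state the main results. The first describes what could be learned from unlimited data.

\begin{theorem}\label{thm:id}
Let $\alpha>0$ and let $\eps$ be any random variable in $[0,1]$. Then
\[
\sup\bigl\{|\mu(P)-\mu(P')|:\ P,P'\in\cP(\eps)\text{ give the same law to the data}\bigr\}\asymp\Delta .
\]
\end{theorem}

The lower bound uses an outcome that is linear in $x$, and an error that rounds one coordinate. Further smoothness of $m$ therefore does not help.

The second result compares $\hat\mu$ with the oracle
\[
\hat\mu^\circ=\frac1N\sum_{i=1}^N\psi_i^\circ,\qquad
\psi_i^\circ=\frac{I_i}{a}m(x_i)+\frac{\delta_i}{b}w(x_i)\{y_i-m(x_i)\}.
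\]
This is the doubly robust estimator of Chen, Li and Wu (2020), computed with the true $w$, the true $m$ and the true $x$ on $A$.

\begin{theorem}\label{thm:est}
Assume \textbf{A1} to \textbf{A5}, (\ref{eq:inputs}), $\alpha>d/2$ and $\rho\le\rho_0$. Then
\[
E|\hat\mu-\hat\mu^\circ|\le C(\gamma+\Delta+\rho^{1+c}),\qquad E|\hat\mu-\mu|\le C(\rho+\Delta).
\]
\end{theorem}

The second bound also holds with $N^{-1}\sum_iy_i$ in place of $\mu$, since their expected distance is at most $MN^{-1/2}\le M\rho$. The third result shows that, for suitable inputs, the bound cannot be improved.

\begin{theorem}\label{thm:minimax}
Let $\alpha>d/2$ and $n_A,n_B\ge1$, and let $\eps$ be any random variable in $[0,1]$. With the infimum taken over all estimators,
\[
\inf_{\check\mu}\sup_{P\in\cP(\eps)}E_P|\check\mu-\mu(P)|\asymp n_A^{-1/2}+n_B^{-1/2}+\Gamma+\Delta .
\]
\end{theorem}

The constants do not depend on $\eps$, $N$, $a$ or $b$. In particular, the errors are not assumed to shrink with the sample size.

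\subsection{Variance estimation}

Let $\hat V=N^{-2}\sum_{i=1}^N(\psi_i-\hat\mu)^2$ and $r=n_A^{-1/2}+n_B^{-1/2}$.

\begin{corollary}\label{cor:clt}
Consider a sequence of populations satisfying \textbf{A1} to \textbf{A5} and (\ref{eq:inputs}), with $d$, $M$ and $\alpha>d/2$ fixed. Suppose that $r\to0$, $\gamma+\Delta=o(r)$ and $\liminf\operatorname{Var}(\hat\mu^\circ)/r^2>0$. Then $\hat V/\operatorname{Var}(\hat\mu^\circ)\to1$ in probability, and $(\hat\mu-\mu)/\hat V^{1/2}$ is asymptotically standard normal.
\end{corollary}

In this regime the usual normal interval is valid and has the same asymptotic length as the oracle's.

\section{Errors with Bounded Moments}\label{sec:examples}

An analyst is more likely to know a moment of the error than a bound on its whole distribution. Write $\|e\|_{(p)}=(Ee^p)^{1/p}$, with the essential supremum for $p=\infty$.

\begin{corollary}\label{cor:moment}
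Let $\alpha>d/2$, $2\le p\le\infty$ and $0<\sigma\le1$. Over the laws satisfying \textbf{A1} to \textbf{A4} and $\|e\|_{(p)}\le\sigma$, the minimax risk is of order
\[
n_A^{-1/2}+n_B^{-1/2}+\frac{\sigma}{(1+n_{AB})^{1/2}}+\sigma^q,\qquad
q=\begin{cases}\alpha+1,&p\ge\alpha+1,\\[2pt] \dfrac{p(\alpha+1+d)}{p+d},&p<\alpha+1.\end{cases}
\]
\end{corollary}

\begin{proof}
Take $(t,\gamma)=(1,\sigma n_{AB}^{-1/2})$ if $n_{AB}\ge1$, and $(0,\sigma)$ otherwise. If $\rho>\rho_0$, the estimator $0$ has risk at most $C\rho$. Otherwise apply Theorem \ref{thm:est} with $\eps$ distributed as $e$. For $p\ge\alpha+1$ we have $\Delta\le\sigma^{\alpha+1}$. For $p<\alpha+1$, the bound $\tau^{p-1}S(\tau)\le\sigma^p$ gives $\tau\le\sigma^{p/(p+d)}$, and so $\Delta\le\sigma^p\tau^{\alpha+1-p}\le\sigma^q$.

Conversely, the class contains $\cP(\eps)$ whenever $\|\eps\|_{(p)}\le\sigma$. For $\eps\equiv\sigma$ we have $\tau\ge\sigma/2$, $\Delta\ge c\sigma^{\alpha+1}$ and $\Gamma=\sigma\min(1,n_{AB}^{-1/2})$. For finite $p$ we may also put $s=\sigma^{p/(p+d)}$ and let $\eps=s$ with probability $s^d$, and $\eps=0$ otherwise. Then $\tau\ge s/2$ and $\Delta\ge cs^{\alpha+1+d}$. Apply Theorem \ref{thm:minimax} to both choices.
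\end{proof}

Thus exactly $\alpha+1$ moments are needed for the full gain when $\alpha\ge1$. Given that many, and writing $n=\min(n_A,n_B)$, the rate $n^{-1/2}$ is attainable if and only if
\[
\sigma=O\bigl(n^{-1/(2\alpha+2)}\bigr)\qquad\text{and}\qquad n\sigma^2=O(1+n_{AB}).
\]
The second condition is automatic when $A$ is a frame. By contrast, substituting $x^*$ for $x$ on $A$ in the oracle estimator gives the bias $E\{m(x^*)-m(x)\}$, which can be of order $\sigma$.

\begin{remark}
Lemma \ref{lem:stable} also gives exact identification in the logistic model considered by Ang et al.\ (2026). Suppose that \textbf{A1} to \textbf{A4} hold and the log odds of participation are $\log b+\theta_0+\theta_1^Tx$, with $\theta$ in a fixed bounded set. Then $w=b+\exp(-\theta_0-\theta_1^Tx)$. The difference $v$ of two such functions is an affine function times a factor that is bounded below and has bounded derivatives. Hence $\|v\|_\infty/\|v\|_\alpha$ is bounded below when $v\ne0$. If both parameter values are compatible with the law of the data, then $\|v\|_*=0$ for $t=1$. Lemma \ref{lem:stable}, with $\eps$ distributed as $e$, bounds the same ratio by $C(Ee)^{\alpha/(\alpha+1+d)}$. So $\theta$ is identified, whatever the form of the error, once $Ee$ is below a constant depending on $(\alpha,d,M)$ and the parameter set.
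\end{remark}

\section{Error in Both Samples}\label{sec:B}

The exponent $\alpha+1$ relies on $B$ recording the true value. Fix a smooth function $\phi$ with compact support in $(0,1)^d$ such that
\begin{equation}\label{eq:phi}
\int\phi(z)\,dz_1=0\ \text{ for all }z_2,\dots,z_d,\qquad \int z_1\phi(z)\,dz=1 .
\end{equation}
For a cube $Q$ with lower corner $x_Q$ and side $s$, put $\phi_Q(x)=\phi\{(x-x_Q)/s\}$. By \emph{rounding on $Q$} we mean replacing the first coordinate $x_1$ of a point of $Q$ by that of the centre of $Q$.

Partition $\cX$ into cubes of side $\sigma$, where $1/\sigma$ is an integer, and suppose that both samples record only the rounded value. Let $w(x)=3/4+x_1/2$, and let $x$ have density $w$, so that participants are uniformly distributed. Let $y$ be binary, with either $m=1/2$ or $m=1/2+c\sigma\sum_Q\phi_Q$. By (\ref{eq:phi}), the two choices give the same law to the data, while their means differ by $c\sigma^2/2$. A worst-case bias of order $\sigma^2$ is then unavoidable for every $\alpha$. The same holds for any method that discards $x$ and weights on $x^*$ alone.

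\section{Concluding Remarks}\label{sec:end}

An error-prone auxiliary variable differs from a general shadow variable in that it lies close to the variable it measures. Together with smooth participation and linkage, this closeness can replace an error model or a completeness condition, at the price of the bias $\Delta$. Theorem \ref{thm:minimax} also separates two explanations for poor performance. A larger overlap reduces $\Gamma$, whereas $\Delta$ is unaffected by the sample sizes and is reduced by better measurement.

The results have limits. They are worst-case statements, and particular error mechanisms may allow exact identification. The estimator requires $\alpha$, $M$ and a bound on the error size. Its constants have not been optimised, and we have not studied it numerically. We also do not determine the estimation rate for $\alpha\le d/2$. At low smoothness, rates slower than $n^{-1/2}$ occur even without measurement error (Robins et al.\ 2009). Clustered reference designs and imperfect linkage are not covered.

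\section*{Supplementary Material}

\subsection*{S1. Standard facts}

\textbf{F1} (H\"ormander 1976, Appendix A). On $\cX$, $\|v\|_\alpha\le C(\|v\|_\infty+[v]_\alpha)$. For fixed $\beta\in(0,\alpha)$, $\|v\|_\beta\le C\|v\|_\infty^{1-\beta/\alpha}\|v\|_\alpha^{\beta/\alpha}$.

\medskip\noindent
\textbf{F2}. Fix $\beta>d/2$, and let $(z_i,\xi_i)$ be independent and identically distributed in $\cX\times\mathbb R$. Then
\[
E\sup_{\|v\|_\beta\le1}\Bigl|\frac1n\sum_{i=1}^n\xi_iv(z_i)-E\{\xi v(z)\}\Bigr|^2\le\frac{CE\xi^2}{n}.
\]
Indeed, the H\"older ball is bounded in a Sobolev Hilbert space of order strictly between $d/2$ and $\beta$. Point evaluations on that space have uniformly bounded norm. The claim follows from the variance formula for an average of independent vectors in its dual.

\medskip\noindent
\textbf{F3} (Sion 1958). For a continuous function on a product of two compact convex sets that is affine in each argument, minimum and maximum may be exchanged.

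\medskip\noindent
\textbf{F4} (Le Cam's method; Tsybakov 2009, Chapter 2). Suppose that two laws for the data of one unit have $\chi^2$ divergence at most $1/(2N)$, and the corresponding means are $\mu_0$ and $\mu_1$. Then every estimator based on $N$ units has risk at least $|\mu_0-\mu_1|/4$ under one of them.

\medskip
We also use that the density of $x$ under $\nu$ lies in $[M^{-2},M^2]$, and that $\nu[f]\le MEf$ for non-negative $f(x,x^*)$.

\subsection*{S2. Proof of Lemma \ref{lem:stable}}

\emph{Step 1: an inequality for families of cubes.} Take any family of disjoint cubes in $\cX$. Let $s(x)$ be the side of the cube containing $x$, or $0$ if there is none. We claim that, for every $K\ge1$,
\begin{equation}\label{eq:cubes}
E\{s(x)^\alpha e\}\le\frac{M+1}{K}\int s^{\alpha+1}dx+(\alpha+1)(2K)^\alpha\Delta .
\end{equation}
Split the expectation into three events. The event $\{e\le s/K\}$ contributes at most $MK^{-1}\int s^{\alpha+1}dx$.

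On $\{e>s/K,\ s\le2K\tau\}$ we have $s^\alpha e\le(2K)^\alpha e(e\wedge\tau)^\alpha$. The increasing convex function $\Phi(e)=\int_0^e(z\wedge\tau)^\alpha dz$ satisfies $\Phi(e)\le e(e\wedge\tau)^\alpha\le(\alpha+1)\Phi(e)$. By \textbf{A5}, this event contributes at most the last term of (\ref{eq:cubes}).

On $\{e>s/K,\ s>2K\tau\}$ we have $e>2\tau$, so $e\le2(e-\tau)_+$. Let $\bar s=\sup s$. If the event is non-empty then $\tau<\bar s/(2K)$, and its contribution is at most
\[
2\bar s^\alpha S(\tau)=2\bar s^\alpha\tau^{d+1}\le K^{-1}\bar s^{\alpha+1+d}\le K^{-1}\int s^{\alpha+1}dx .
\]
This proves (\ref{eq:cubes}).

\emph{Step 2: a Calder\'on--Zygmund decomposition.} Fix $u\in\cH$. Dyadic cubes are taken half-open, except at the upper boundary of $\cX$. Call a dyadic cube $Q$ of side $s$ \emph{active} if $\sup_Q|u|\ge s^\alpha$. The maximal active cubes are disjoint and cover $\{u\ne0\}$. Each has an inactive parent or equals $\cX$, and so satisfies
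\begin{equation}\label{eq:local}
\sup_Q|u|\le(2s)^\alpha .
\end{equation}
Let $s_u$ be the side function of this family, and put $W(u)=\int s_u^{\alpha+1}dx$. Then
\begin{equation}\label{eq:sup}
|u|\le(2s_u)^\alpha\le2^\alpha W(u)^{\alpha/(\alpha+1+d)} .
\end{equation}
For any cube satisfying (\ref{eq:local}), the rescaled function $u_Q(z)=s^{-\alpha}u(x_Q+sz)$ has $[u_Q]_\alpha\le1$ and $\|u_Q\|_\infty\le2^\alpha$. Hence, by \textbf{F1},
\begin{equation}\label{eq:rescale}
\|u_Q\|_\alpha\le C .
\end{equation}

On a maximal active cube we also have $\|u_Q\|_\infty\ge1$. By (\ref{eq:rescale}), $Q$ then contains an open cube $Q'$ of side $cs$ on which $u$ has constant sign and $|u|\ge s^\alpha/2$. Define $g(x)=\operatorname{sign}\{u(x)\}\operatorname{dist}(x,\mathbb R^d\setminus Q')$ on each $Q'$, and $g=0$ elsewhere. The cubes $Q'$ are disjoint, so $g\in\cG$. Each contributes at least $cs^{\alpha+1+d}$ to $\nu[u(x)g(x)]$. Therefore
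\begin{equation}\label{eq:interp}
W(u)\le C\|u\|_\circ .
\end{equation}

\emph{Step 3: absorption.} By (\ref{eq:sup}), (\ref{eq:cubes}) and (\ref{eq:interp}),
\[
\|u\|_\circ-\|u\|_*\le\nu[|u(x)|\tilde e]\le CE\{s_u(x)^\alpha e\}\le CK^{-1}\|u\|_\circ+CK^\alpha\Delta .
\]
Choosing $K$ so that $CK^{-1}\le1/2$ gives the first claim. With (\ref{eq:interp}), it yields
\begin{equation}\label{eq:W}
W(u)\le C(\|u\|_*+\Delta).
\end{equation}
The second claim follows from (\ref{eq:sup}). \qed

\subsection*{S3. Proof of Lemma \ref{lem:noise}}

We drop the group index. Since $N\ge\rho_0^{-2}$, each group has at least $cN$ units. Put $\kappa=\rho^\eta$, and let $h$ be the power of two in $(\rho^{1/(\alpha+1)}/2,\ \rho^{1/(\alpha+1)}]$. Write $1_Q$ for the indicator of $x\in Q$, and
\[
v(Q)=\nu[1_Q]/n_B+\nu[\tilde e^21_Q]/n_{AB}.
\]
By (\ref{eq:inputs}), the sum of $v(Q)$ over the dyadic cubes of any one side is at most $C\rho^2$.

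\emph{Step 1: one cube.} Fix a dyadic cube $Q$ of side $s\ge h$. We construct a random variable $V_Q\ge0$ such that, for all $g\in\cG$ and all $u\in\cH$ satisfying (\ref{eq:local}),
\begin{gather}
|(\hat T-T)(u1_Q,g)|\le Cs^\alpha\{\kappa s^{d+1}+\kappa\nu[\tilde e1_Q]+V_Q\},\label{eq:one}\\
EV_Q^2\le C\kappa^{-4d}\log^2(2/h)\,v(Q).\label{eq:onevar}
\end{gather}

There is a measurable map $\Pi$ from $\cX$ to a finite set $\Lambda\subset\cX$ with
\[
|\Pi z-z|\le\kappa^2\{s+\operatorname{dist}(z,Q)\},\qquad |\Lambda|\le C\kappa^{-2d}\log(2/h).
\]
To obtain it, use a grid of mesh $\kappa^22^ks$ on the region where $2^ks\le s+\operatorname{dist}(z,Q)<2^{k+1}s$. Each region needs at most $C\kappa^{-2d}$ points, and at most $C\log(2/h)$ regions are non-empty.

Consider first the overlap part of $\hat T$. For $x\in Q$, replace $g(\tilde x)-g(x)$ by $\{g(\Pi\tilde x)-g(\Pi x)\}1(\tilde e>\kappa s)$. When $\tilde e>\kappa s$,
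\[
|\Pi\tilde x-\tilde x|+|\Pi x-x|\le\kappa^2(2s+\tilde e)\le3\kappa\tilde e,\qquad |\Pi\tilde x-\Pi x|\le4\tilde e .
\]
The replacement error is thus at most $D=\tilde e1(\tilde e\le\kappa s)+3\kappa\tilde e$, and $D\le4\tilde e$. Its effect on $\hat T-T$ is at most
\[
(2s)^\alpha\bigl\{2\nu[D1_Q]+|(\tilde\nu-\nu)[D1_Q]|\bigr\}.
\]
Here $\nu[D1_Q]\le C\kappa s^{d+1}+3\kappa\nu[\tilde e1_Q]$, and the random term has second moment at most $Cv(Q)$.

For $z,z'\in\Lambda$, let
\[
\xi_{zz'}=|z-z'|\,1_Q\,1(\Pi x=z,\ \Pi\tilde x=z',\ \tilde e>\kappa s).
\]
Since $|g(z')-g(z)|\le|z-z'|$, (\ref{eq:rescale}) shows that the term remaining after the replacement is at most $Cs^\alpha\sum_{z,z'}V_{zz'}$, where
\[
V_{zz'}=\sup_{f\in\cH}\bigl|(\tilde\nu-\nu)[\xi_{zz'}f\{(x-x_Q)/s\}]\bigr| .
\]
We have $\sum_{z,z'}\xi_{zz'}^2\le16\tilde e^21_Q$. By \textbf{F2} and the Cauchy--Schwarz inequality,
\[
E\Bigl(\sum_{z,z'}V_{zz'}\Bigr)^2\le|\Lambda|^2\sum_{z,z'}EV_{zz'}^2\le C|\Lambda|^2v(Q).
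\]

For the other part of $\hat T$, replace $g(x)$ by $g(\Pi x)$. The effect is at most
\[
(2s)^\alpha\kappa^2s\bigl\{2\nu[1_Q]+|(\hat\nu-\nu)[1_Q]|\bigr\},
\]
and the random term again has second moment at most $Cv(Q)$. Since $|g|\le1$, what remains is at most $Cs^\alpha\sum_zV_z$. Here $V_z$ is defined like $V_{zz'}$, with $\hat\nu$ in place of $\tilde\nu$ and $1_Q1(\Pi x=z)$ in place of $\xi_{zz'}$. By \textbf{F2}, $E(\sum_zV_z)^2\le C|\Lambda|v(Q)$. Taking
\[
V_Q=|(\tilde\nu-\nu)[D1_Q]|+|(\hat\nu-\nu)[1_Q]|+\sum_{z,z'}V_{zz'}+\sum_zV_z
\]
proves (\ref{eq:one}) and (\ref{eq:onevar}).

\emph{Step 2: summation.} Given $u\in\cH$, partition $\cX$ into its maximal active cubes of side at least $h$, together with the remaining dyadic cubes of side $h$. The latter are inactive, so every cube of the partition satisfies (\ref{eq:local}). The side function of the partition is $s=\max(s_u,h)$, so $\int s^{\alpha+1}dx\le W(u)+\rho$.

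Sum (\ref{eq:one}) over the partition, using $s^\alpha V_Q\le\kappa s^{\alpha+1+d}+\kappa^{-1}s^{\alpha-1-d}V_Q^2$ and (\ref{eq:cubes}) with $K=1$. This gives
\[
|(\hat T-T)(u,g)|\le C\kappa\{W(u)+\Delta\}+\Xi,\qquad
\Xi=C\kappa\rho+\frac C\kappa\sum_{Q}s_Q^{\alpha-1-d}V_Q^2 .
\]
The last sum has been extended to all dyadic cubes of side $s_Q\ge h$, so $\Xi$ depends on neither $u$ nor $g$.

For $h\le s\le1$, the definition of $\eta$ gives
\[
s^{\alpha-1-d}\le\max(1,h^{\alpha-1-d})\le C\rho^{(4d+3)\eta-1}.
\]
There are at most $C\log(2/h)$ possible sides. Hence, by (\ref{eq:onevar}),
\[
E\Xi\le C\rho^{1+\eta}+C\kappa^{-4d-1}\log^3(2/h)\,\rho^{1+(4d+3)\eta}\le C\rho^{1+\eta}.
\]
Applying (\ref{eq:W}) completes the proof. \qed

\subsection*{S4. Proof of Lemma \ref{lem:iterate}}

\emph{The weights.} Since $\|u\|_*\le M$ on $\cH$ and $\Delta\le1$, Lemma \ref{lem:noise} shows that
\[
U_1=\sup_{\|v\|_\alpha\le M,\ g\in\cG}|(\hat T_0-T)(v,g)|
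\]
has mean at most $C\rho^\eta$. Let $U_2=\sup_{g\in\cG}|\hat E_0[g(x^*)]-Eg(x^*)|$. Replacing $g$ by a constant on each of $k^d$ equal cubes gives $EU_2\le2/k+C(k^d/n_A)^{1/2}$. With $k=\lceil n_A^{1/(d+2)}\rceil$, we get $EU_2\le C\rho^{2/(d+2)}\le C\rho^\eta$.

By (\ref{eq:inputs}), $T(w,g)=Eg(\tilde x)$ is within $\gamma$ of $Eg(x^*)$. The criterion defining $\hat w$ is therefore at most $U_1+U_2+\gamma$ at $w$, and hence also at $\hat w$. So $\|\hat w-w\|_*\le4U_1+2U_2+2\gamma$, which proves the first claim.

\emph{The corrections.} Put $\beta=(\alpha+d/2)/2$ and $\vartheta=(\alpha-\beta)/(\alpha+1+d)\in(0,1/2)$. Below, $Z$ denotes a non-negative random variable that does not depend on $u$ or $g$, has mean at most $C(\Delta+\rho^{1+\eta\vartheta/2})$, and may change between appearances. We prove by induction on $j=0,\dots,J$ that
\begin{equation}\label{eq:induct}
|L(u,\hat g_j)|\le\tfrac14\lambda_{j+1}\|u\|_*+Z\qquad\text{for all }u\in\cH .
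\end{equation}
The case $j=J$ is the second claim. For $j=0$, $|L(u,0)|=|\nu[um]|\le M\|u\|_\circ$, and (\ref{eq:induct}) follows from Lemma \ref{lem:stable}.

Suppose that (\ref{eq:induct}) holds for $j-1$. We have $\rho^{\eta/2}\le\lambda_{j+1}/\lambda_j\le1$. For sufficiently small $\rho_0$, Lemma \ref{lem:noise} therefore gives
\begin{equation}\label{eq:i}
\lambda_j|(\hat T_j-T)(u,g)|\le\tfrac18\lambda_{j+1}\|u\|_*+Z\qquad(u\in\cH,\ g\in\cG).
\end{equation}

The function $\hat g_{j-1}$ is independent of the data in $F_j$, and $\|\hat g_{j-1}\|_L\le8MJ$. By \textbf{F2} and (\ref{eq:inputs}),
\[
\zeta=\sup_{\|v\|_\beta\le1}|(\hat L_j-L)(v,\hat g_{j-1})|\quad\text{satisfies}\quad E\zeta^2\le C\rho^2 .
\]
By \textbf{F1} and Lemma \ref{lem:stable}, $\|u\|_\beta\le C(\|u\|_*+\Delta)^\vartheta$ on $\cH$. Young's inequality gives
\[
\zeta\|u\|_\beta\le\tfrac18\lambda_{j+1}(\|u\|_*+\Delta)+C\zeta^{1/(1-\vartheta)}\lambda_{j+1}^{-\vartheta/(1-\vartheta)}.
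\]
Since $1/(1-\vartheta)\le2$ and $\lambda_{j+1}\ge\rho^{1-\eta/2}$, the last term has mean at most $C\rho^{1+\eta\vartheta/2}$. Thus
\begin{equation}\label{eq:ii}
|(\hat L_j-L)(u,\hat g_{j-1})|\le\tfrac18\lambda_{j+1}\|u\|_*+Z\qquad(u\in\cH).
\end{equation}

Now use the symmetry of $\cH$ and \textbf{F3}, followed by the induction hypothesis, (\ref{eq:ii}) and (\ref{eq:i}):
\begin{align*}
\max_{u\in\cH}|\hat L_j(u,\hat g_j)|
&=\max_{u\in\cH}\Bigl\{\hat L_j(u,\hat g_{j-1})-\lambda_j\max_{g\in\cG}\hat T_j(u,g)\Bigr\}\\
&\le\max_{u\in\cH}\bigl(\tfrac14+\tfrac18-\tfrac78\bigr)\lambda_j\|u\|_*+Z=Z .
\end{align*}
Finally,
\[
|L(u,\hat g_j)|\le|\hat L_j(u,\hat g_j)|+|(\hat L_j-L)(u,\hat g_{j-1})|+|(\hat T_j-T)(u,\hat g_j-\hat g_{j-1})| .
\]
As $\hat g_j-\hat g_{j-1}\in\lambda_j\cG$, (\ref{eq:i}) and (\ref{eq:ii}) yield (\ref{eq:induct}). The number of steps depends only on $(\alpha,d)$, so the constants remain of the required form. \qed

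\subsection*{S5. Proof of Theorem \ref{thm:id}}

\emph{Upper bound.} Take $t=1$. If $P$ and $P'$ give the same law to the data, they share $\nu$ and the law of $x^*$. Their weights $w$ and $w'$ then satisfy $\nu[w(x)g(x^*)]=Eg(x^*)=\nu[w'(x)g(x^*)]$ for all $g\in\cG$. So $u=(w-w')/(2M)\in\cH$ has $\|u\|_*=0$. By Lemma \ref{lem:stable},
\[
|\mu(P)-\mu(P')|=2M|\nu[u(x)y]|=2M|\nu[um]|\le2M^2\|u\|_\circ\le C\Delta .
\]

\emph{Lower bound.} Given $w\ge1/2$ with $\int w\,dx=1$ and $\|w\|_\alpha\le2$, and a mechanism generating $x^*$ from $x$, define a law as follows:
\begin{equation}\label{eq:template}
x\text{ has density }w,\qquad y=x_1,\qquad P(\delta=1\mid x,x^*)=b/w(x).
\end{equation}
It satisfies \textbf{A1} to \textbf{A4}. It also has $P(\delta=1)=b$, and $x$ is uniform among participants.

Take disjoint cubes $Q\subset\cX$ whose sides $s_Q$ satisfy
\begin{equation}\label{eq:budget}
\sum_Qs_Q^d(s_Q-t)_+\le S(t)\qquad\text{for all }t\ge0 .
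\end{equation}
Let $x^*$ be obtained by rounding on each cube, with $x^*=x$ elsewhere. Compare (\ref{eq:template}) for $w_0=1$ and $w_1=1+c\sum_Qs_Q^\alpha\phi_Q$. The terms $s_Q^\alpha\phi_Q$ have uniformly bounded H\"older norms and disjoint supports, so $\|w_1-1\|_\alpha\le1/2$ for small $c$.

By (\ref{eq:phi}), each cube has probability $s_Q^d$ under both laws, so (\ref{eq:budget}) gives \textbf{A5}. Also by (\ref{eq:phi}), $x^*$ has the same distribution under both laws. The distribution of $(x,x^*,y)$ on $\{\delta=1\}$ is the same as well, and by subtraction so is that of $x^*$ on $\{\delta=0\}$. The data therefore have the same law, while the means differ by $c\sum_Qs_Q^{\alpha+1+d}$.

It remains to choose the cubes, and we may assume $\tau>0$. A single cube of side $\tau$ satisfies (\ref{eq:budget}), because $S(t)\ge\tau^{d+1}$ for $t\le\tau$. For this family $\sum_Qs_Q^{\alpha+1+d}=\tau^{\alpha+1+d}$.

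For a second family, let $p_s=P(s\le\eps\wedge\tau<2s)$ for each power of two $s\le\tau$, and take $\lfloor p_s/s^d\rfloor$ dyadic cubes of side $s$. Their total volume is at most one, so they can be placed disjointly in decreasing order of size. They satisfy (\ref{eq:budget}), since $\sum_sp_s(s-t)_+\le S(t)$. Moreover,
\[
\sum_Qs_Q^{\alpha+1+d}\ge\sum_{s\le\tau}(p_s-s^d)s^{\alpha+1}\ge2^{-\alpha-1}E(\eps\wedge\tau)^{\alpha+1}-2\tau^{\alpha+1+d}.
\]
By (\ref{eq:Delta}), one of the two families gives a difference of at least $c\Delta$. \qed

\subsection*{S6. Proofs of Theorem \ref{thm:est} and Corollary \ref{cor:clt}}

Condition on the half used to construct $(\hat w,\hat g)$, and write $E'$ for expectation over a unit of the other half. We have $E'\psi^\circ=\mu=E'\hat g(\tilde x)+L(w,\hat g)$ and $E'\psi=E'\hat g(x^*)+L(\hat w,\hat g)$. Hence
\[
E'(\psi-\psi^\circ)=L(\hat w-w,\hat g)+E'\{\hat g(x^*)-\hat g(\tilde x)\}.
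\]
By Lemma \ref{lem:iterate} applied to $(\hat w-w)/(2M)$, and by (\ref{eq:inputs}),
\begin{equation}\label{eq:bias}
E|E'(\psi-\psi^\circ)|\le C(\rho^{1-\eta/2}\rho^\eta+\Delta+\rho^{1+c}+\gamma)\le C(\gamma+\Delta+\rho^{1+c}).
\end{equation}

Put $f=m-\hat g$, so that $\|f\|_L\le C$. Comparing $\psi$ and $\psi^\circ$ term by term gives
\begin{equation}\label{eq:second}
N^{-1}E'(\psi-\psi^\circ)^2\le C\gamma^2+C\rho^2\bigl\{Ee+\|\hat w-w\|_\infty+\nu[f(x)^2]\bigr\}.
\end{equation}
We show that each term in braces has mean at most $C(\rho+\Delta)^c$. For the first, $Ee\le S(0)\le\tau+S(\tau)\le2\Delta^{1/(\alpha+1+d)}$. For the second, use Lemmas \ref{lem:stable} and \ref{lem:iterate} and Jensen's inequality.

For the third, let $U=\max_{u\in\cH}|\nu[uf]|$. Then $U\le\max_{u\in\cH}|L(u,\hat g)|+CEe$, so $EU\le C(\rho+\Delta)^c$ by Lemma \ref{lem:iterate}. Extend $f$ to a bounded Lipschitz function on $\mathbb R^d$ and mollify it at scale $s\le1$. This gives $f_s$ with $\|f_s-f\|_\infty\le Cs$ and $\|f_s\|_\alpha\le Cs^{-\alpha}$. Therefore $\nu[f^2]\le Cs+Cs^{-\alpha}U$ for every $s\in(0,1]$. Since $U\le C$, optimising over $s$ gives $\nu[f^2]\le CU^{1/(\alpha+1)}$, and Jensen's inequality applies again.

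Given the conditioning, the differences $\psi_i-\psi_i^\circ$ in the other half are independent and identically distributed. Applying (\ref{eq:bias}) and (\ref{eq:second}) to each half gives
\[
E|\hat\mu-\hat\mu^\circ|\le C\{\gamma+\Delta+\rho(\rho+\Delta)^c\}\le C(\gamma+\Delta+\rho^{1+c}),
\]
where the last step treats $\Delta\le\rho$ and $\Delta>\rho$ separately. The oracle is unbiased with variance at most $C\rho^2$, so Theorem \ref{thm:est} follows.

For Corollary \ref{cor:clt}, put $V=\operatorname{Var}(\hat\mu^\circ)$. The summands $(\psi_i^\circ-\mu)/N$ are bounded by $Cr^2=o(V^{1/2})$. Lindeberg's theorem shows that $(\hat\mu^\circ-\mu)/V^{1/2}$ is asymptotically standard normal. The sum of their squares has mean $V$ and variance at most $Cr^4V=o(V^2)$. So $\hat V^\circ=N^{-2}\sum_i(\psi_i^\circ-\hat\mu^\circ)^2$ satisfies $\hat V^\circ/V\to1$ in probability. By Theorem \ref{thm:est}, $\hat\mu-\hat\mu^\circ=o_p(r)$. By the triangle inequality and (\ref{eq:second}),
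\[
|\hat V^{1/2}-(\hat V^\circ)^{1/2}|^2\le N^{-2}\sum_i(\psi_i-\psi_i^\circ)^2=o_p(r^2).
\]
Slutsky's lemma completes the proof. \qed

\subsection*{S7. Proof of Theorem \ref{thm:minimax}}

\emph{A description of $\Gamma$.} If $P(\eps>0)\le1/n_{AB}$, put $t=0$ and $\omega=1(\eps>0)$. Otherwise, by continuity, there is $t>0$ with $E(\eps\wedge t)^2=t^2/n_{AB}$, and we put $\omega=\min(1,\eps/t)$. In both cases
\begin{equation}\label{eq:dual}
0\le\omega\le1,\qquad E\omega^2\le1/n_{AB},\qquad E(\eps\omega)=t/n_{AB}+S(t)=\Gamma .
\end{equation}
To check the last equality, note that $t/n_{AB}+S(t)$ is the value at $t$ of the criterion in (\ref{eq:Gamma}). For any $t'$, we have $\eps\omega\le(\eps\wedge t')\omega+(\eps-t')_+$. By the Cauchy--Schwarz inequality, $E(\eps\omega)$ is at most the value of the criterion at $t'$.

\emph{Upper bound.} The function $e\mapsto(e\wedge t)^2+2t(e-t)_+$ is increasing and convex. By \textbf{A5},
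\[
E(e\wedge t)^2/n_{AB}\le(t/n_{AB})^2+2(t/n_{AB})S(t)\le\Gamma^2,\qquad E(e-t)_+\le\Gamma .
\]
So (\ref{eq:inputs}) holds throughout $\cP(\eps)$ with $\gamma=\Gamma$. If $\rho\le\rho_0$, apply Theorem \ref{thm:est}. Otherwise the estimator $0$ has risk at most $M\le C\rho$.

\emph{Lower bound.} It suffices to treat the four terms separately. The term $\Delta$ follows from Theorem \ref{thm:id} and \textbf{F4}. In each remaining case we apply \textbf{F4}, with a sufficiently small constant $c_0$.

For $n_B^{-1/2}$, take $x$ uniform, $x^*=x$ and $w=1$. Let $y$ be an independent binary variable with mean $1/2$ or $1/2+c_0n_B^{-1/2}$. The one-unit divergence is $4bc_0^2/n_B=4c_0^2/N$.

For $n_A^{-1/2}$, use (\ref{eq:template}) with $x^*=x$, and $w=1$ or $w=1+c_0n_A^{-1/2}\phi$. The means differ by $c_0n_A^{-1/2}$. The two laws of the data differ only on $\{I=1,\delta=0\}$, where $x^*$ has sub-density $a(w-b)$. The divergence is at most $Cac_0^2/n_A=Cc_0^2/N$.

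For $\Gamma$, fix a non-zero smooth function $k:\mathbb R\to[0,1]$ with compact support in $(0,1/2)$. For $j=0,1$, put
\[
w_j(x)=1+\frac{jc_0}{8}E\bigl[\omega\{k(x_1)-k(x_1-\eps/2)\}\bigr],\qquad
q_j(x,\eps)=\frac{k(x_1)(1+jc_0\omega)}{8w_j(x)} .
\]
For small $c_0$, $w_j$ is admissible in (\ref{eq:template}) and $q_j\le1/2$. To generate $x^*$, draw $\eps$ independently of $x$. With probability $q_j(x,\eps)$ add $\eps/2$ to the first coordinate of $x$, and otherwise leave $x$ unchanged. Then $x^*\in\cX$ and $e\le\eps$, so both laws belong to $\cP(\eps)$. By (\ref{eq:dual}), their means differ by $c_0\Gamma\int k/16$.

Under law $j$, the population density of $x^*$ is
\[
w_j(x)-\tfrac18E\bigl[(1+jc_0\omega)\{k(x_1)-k(x_1-\eps/2)\}\bigr].
\]
This does not depend on $j$ and is at least $7/8$. Call it $p_0$.

Units outside $A$ have the same law of the data for $j=0,1$. For participants in $A$, the data are a function of $x$, $\eps$ and the indicator of a move. Since $|q_1-q_0|\le Cc_0k(x_1)(\omega+E\omega)$, their conditional divergence is at most
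\[
\int E\frac{(q_1-q_0)^2}{q_0(1-q_0)}\,dx\le Cc_0^2E\omega^2,
\]
where the integrand is read as zero when $k(x_1)=0$.

Among participants, $x^*$ has density $p_0$ under law $0$. Under law $1$ it has a density $p_1$ with $|p_1-p_0|\le Cc_0E\omega$, by the same bound on $q_1-q_0$. On $\{\delta=0\}$, the sub-density of $x^*$ under law $j$ is $p_0-bp_j$. The one-unit divergence is therefore at most
\[
Cabc_0^2E\omega^2+a\int\frac{b^2(p_1-p_0)^2}{(1-b)p_0}\,dx\le\frac{Cabc_0^2}{n_{AB}}=\frac{Cc_0^2}{N}.
\]
By \textbf{F4}, the minimax risk is at least $c\Gamma$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}\small
\item Ang, L., Clark, R., Loong, B. and Holmberg, A. (2026). Inference for non-probability samples using error-prone auxiliary information. arXiv preprint.
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
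\item Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica} 81, 2535--2559.
\item Chae, M. and Walker, S. G. (2020). Wasserstein upper bounds of the total variation for smooth densities. \emph{Statistics and Probability Letters} 163, 108771.
\item Chen, H., Simchi-Levi, D. and Xiong, R. (2026). AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061.
\item Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{Journal of the American Statistical Association} 115, 2011--2021.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
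\item Chesher, A. (1991). The effect of measurement error. \emph{Biometrika} 78, 451--462.
\item D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics} 154, 1--15.
\item Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
\item Freyberger, J. (2017). On completeness and consistency in nonparametric instrumental variable models. \emph{Econometrica} 85, 1629--1644.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Transactions on Information Theory} 57, 1548--1566.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.
\item H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Archive for Rational Mechanics and Analysis} 62, 1--52.
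\item Kott, P. S. and Chang, T. (2010). Using calibration weighting to adjust for nonignorable unit nonresponse. \emph{Journal of the American Statistical Association} 105, 1265--1275.
\item Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.
\item Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{Journal of the Royal Statistical Society B} 85, 913--935.
\item Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS Journal of Data Science} 1(2), 1--23.
\item Morikawa, K., Kim, J. K. and Kano, Y. (2017). Semiparametric maximum likelihood estimation with data missing not at random. \emph{Canadian Journal of Statistics} 45, 393--409.
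\item Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Mathematics of Computation} 74, 743--763.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
\item Wu, C. (2022). Statistical inference with non-probability survey samples. \emph{Survey Methodology} 48, 283--311.
\end{list}

\end{document}
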